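# The Computational Price of Unobserved Examination in Linear Online Learning to Rank, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank (OL2R) observes which documents a user clicks, but not which ones she examines. Methods that need the examined set, such as document space projection, guess it from the clicks. We determine what this missing information costs.

In our model, attractiveness is linear in the ranking features. Examination of every position, including the first, may depend on the query and on what appears above it. With unlimited computation, regret of order $\sqrt T$ is attainable over $T$ sessions. Under the standard assumption that local pseudorandom generators with polynomial stretch exist, we prove that the best regret exponent in polynomial time is exactly $2/3$. The lower bound holds with one position, two candidates and i.i.d. queries.

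We also find how much examination data closes this gap. If the learner can observe examination in $T^\lambda$ sessions of its choice, the best polynomial-time exponent under the same assumption is $\max\{1/2,\,2(1-\lambda)/3\}$. About $T^{1/4}$ such sessions are therefore necessary and sufficient for $\sqrt T$ regret. With no such sessions and an additional hidden trust bias, the polynomial-time exponent rises to $1$. All exponents ignore polynomial factors in the dimension and the numbers of positions and candidates. The upper bounds are unconditional.

## 1 Introduction

Online learning to rank improves a ranker from the clicks of the users it serves. Its basic difficulty is that a missing click has two explanations: the user disliked the document, or she never looked at it.

Wang et al. [25] made the examined documents central to learning. They observed that a test carries information only about those documents, and projected the update of Dueling Bandit Gradient Descent (DBGD) [26] onto their span. Their analysis takes the examined set as known. Their implementation estimates it from the last click, and they leave better inference of examination as future work. Later methods such as PairRank [17] use the same kind of estimate.

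This raises a question about all such methods. Can an efficient algorithm, with any click model or none, learn from clicks as fast as if it saw the examined set? If not, how much real examination data, such as viewport logs or eye tracking, does it need?

We answer both questions for linear attractiveness and query-dependent examination. Call a session *audited* if the learner is told which positions were examined. The table gives the optimal exponent of $T$ in the regret, allowing polynomial factors in the other problem sizes. Lower bounds above $1/2$ assume local pseudorandom generators (Assumption 1).

| Feedback | Unlimited time | Polynomial time |
|---|---|---|
| Clicks only | $1/2$ | $2/3$ |
| Clicks and $T^\lambda$ audits | $1/2$ | $\max\{1/2,\ 2(1-\lambda)/3\}$ |
| Clicks only, with hidden trust bias | $1/2$ | $1$ |

The middle column follows from classical results. The last column is our contribution. It shows that clicks contain enough information for $\sqrt T$ regret, but that no efficient click model can always extract it.

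The obstacle comes from queries on which users look but find little worth clicking. These resemble queries on which users do not look. We arrange that recognizing them is as hard as breaking a pseudorandom generator. On these queries, a document that is usually worse is better by $\varepsilon$. An efficient learner must display it about $\varepsilon^{-2}$ times to notice this, or else lose $\varepsilon T$ clicks. The two costs balance at $T^{2/3}$.

The matching algorithm learns *ratios* of attractiveness from randomized pairs, in which examination cancels. It uses audits only to learn the *scale* of attractiveness within a factor of two. The scale tells it how little exploration is safe.

Our lower bounds need users who sometimes skip the first position, at a rate that depends on the query. They do not apply to models, such as the cascade model, in which the first result is always examined.

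## 2 Related Work

One family of OL2R methods explores in parameter space, starting with DBGD [26] and including document space projection [25]. Its guarantees assume a concave utility of the ranker, an assumption that Oosterhuis and de Rijke [22] showed to fail for ordinary ranking models. We measure regret directly in clicks.

A second family works with click models. Linear cascading bandits [29] attain $\sqrt T$ regret in a model where clicks determine examination. RecurRank [21] allows a general unknown examination function and has regret $O(K\sqrt{dT\log(LT)})$ in polynomial time, for $K$ positions and a fixed set of $L$ items in $\mathbb R^d$. Query-dependent examination [10] and trust bias [24] have been studied in counterfactual learning to rank. Our results show that, under Assumption 1, efficient $\sqrt T$ guarantees cannot extend to query-dependent examination.

Hidden examination multiplies the rewards of a linear bandit by an unknown factor. For an unknown *additive* term, Krishnamurthy et al. [20] obtain $\tilde O(d\sqrt T)$ regret efficiently. The multiplicative case turns out to be different. Ghasemi and Crowley [13] use audits against an information-theoretic obstacle in another bandit model, whereas our obstacle is computational.

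We take our hardness assumption from Daniely and Vardi [8], and our queries resemble planted satisfiability instances [11]. The closest hardness results concern halfspaces with Massart noise [6, 9], where a rare region of reversed preference can be hidden. Our trust-bias theorem is a bandit counterpart of those results. Without trust bias, estimation is efficient at the rate $T^{-1/2}$ (Remark 1), and the difficulty lies in the cost of exploration.

Our algorithm combines known devices:

- randomized pairs [23];
- conditioning on an event to remove an unknown rate [7];
- online Newton updates [15], analyzed through monotonicity as in GLM-tron [16];
- variance-weighted regression [27];
- inverse gap weighting [1, 12] with a reweighted optimal design [28].

## 3 Method

Section 3.1 gives the model and the main theorem. Section 3.2 presents the algorithm, Section 3.3 analyzes its two estimators, and Section 3.4 bounds its regret. The notation $\tilde O$ hides logarithmic factors, and $T\ge2$ is known to the learner.

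### 3.1 Problem Setup

In session $t$, the learner receives a set $X_t$ of between $K$ and $L$ candidate documents, which may depend on the past. Each document has a feature vector $x\in\mathbb R^d$ with $\|x\|\le1$. Its attractiveness is
$$\alpha(x)=\langle\theta^*,x\rangle\in[0,1],$$
where $\theta^*$ is unknown and $\|\theta^*\|\le1$. The learner displays $K$ distinct candidates $x_{t,1},\dots,x_{t,K}$.

At each position $k$ in turn, the user chooses an examination bit $E_{t,k}$ by an arbitrary randomized rule. The rule may depend on earlier sessions, on the query, and on the documents, examinations and clicks above position $k$. It does not see the documents at position $k$ or below, or the learner's current coins. An examined document $x$ is clicked with conditional probability $\alpha(x)$. An unexamined document is not clicked.

The learner observes the clicks. It may also *audit* any completed session, which reveals that session's examination bits. It has *budget* $Q$ if it makes at most $Q$ audits in expectation on every instance. Our algorithm decides on each audit before displaying the list, while our lower bound allows retroactive audits.

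Let $\alpha^*_{t,k}$ be the largest attractiveness among the candidates not placed above position $k$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{k=1}^K E_{t,k}\big(\alpha^*_{t,k}-\alpha(x_{t,k})\big).$$
For $K=1$ this is exactly the expected number of lost clicks. In any query-dependent position-based model, it bounds the clicks lost against the sorted list, because $\alpha^*_{t,k}$ is at least the $k$-th largest attractiveness.

A learner *achieves exponent* $\gamma$ if there are constants $C,c$ with $R(T)\le C(dKL)^cT^\gamma$ on all instances. It is *efficient* if its total running time is polynomial in $d,K,L,T$ and the bit length of the features.

Our lower bounds use Assumption 2.1 of Daniely and Vardi [8], which concerns Goldreich's generator [14]. For a string $\omega$ and an ordered tuple $S$ of indices, $\omega_S$ denotes the corresponding substring.

**Assumption 1.** *For every constant $s>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $S_1,\dots,S_{n^s}$ be independent uniform ordered $k$-tuples of distinct elements of $[n]$. No probabilistic polynomial-time algorithm given $(S_t,y_t)_{t\le n^s}$ distinguishes the following cases with advantage above $1/3$:*

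- *Random case: the $y_t$ are independent uniform bits.*
- *Planted case: $y_t=P(\omega_{S_t})$ for one uniform $\omega\in\{0,1\}^n$.*

**Theorem 1.** *Under Assumption 1, for each $\lambda\in[0,1]$, the infimum of the exponents achieved by efficient learners with budget $T^\lambda$ is*
$$\max\Big\{\frac12,\ \frac{2(1-\lambda)}3\Big\}.$$
*For efficient learners without audits it is $2/3$. With unlimited computation it is $1/2$ for every budget, including zero, and this needs no assumption.*

Theorems 2 and 3 below give the bounds specific to efficient learners. We settle the classical parts here, after one reduction.

**Reduction to one position.** Run a separate copy of a one-position learner at each position. Give copy $k$ the candidates not used above it. Its candidate set and its bit $E_{t,k}$ are independent of its fresh coins, so it faces a valid one-position instance. Regrets and audit budgets add over the $K$ copies.

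**The exponent $1/2$.** EXP4 with $N$ experts and $L$ actions has expected regret at most $\sqrt{2LT\ln N}$ against each fixed expert, even for adaptively chosen rewards in $[0,1]$ [3, 5]. Take as experts the points of a $1/T$-net of the unit ball, each recommending its highest-scoring candidate. Then $N\le(3T)^d$, and the expert nearest to $\theta^*$ loses at most $2/T$ per round. Without any audits,
$$R(T)\le K\big(\sqrt{2LdT\ln(3T)}+2\big).\tag{1}$$
Conversely, the model contains the two-armed Bernoulli bandit with means near $1/2$ and $E_{t,1}\equiv1$. Audits reveal nothing there, and the minimax regret is $\Omega(\sqrt T)$ [3].

### 3.2 Audited Pairwise Newton Descent

We now consider one position and drop the index $k$. Set
$$\Gamma=d\ln(1+T^3),\qquad\beta=1+2\Gamma+8\ln T.$$
The algorithm keeps a *scale estimator* $(\psi,V)$ and a *ratio estimator* $(\phi,W)$, both starting at $(0,I)$. Both use the same step:
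$$\mathrm{Update}(\theta,A;\,z,r):\qquad A'=A+zz^\top,\qquad\theta'=\theta+r\,A'^{-1}z.$$

**Algorithm 1.** The inputs are an audit rate $\rho\in(0,1]$ and exploration parameters $\eta>0$ and $\nu\in(0,1]$. In each round, with candidate set $X$:

1. **Bound the scale.** Put $w(x)=\sqrt\beta\,\|x\|_{V^{-1}}$. Let $x^+$ maximize $\max\{\langle\psi,x\rangle,0\}+w(x)$ over $X$. Let $U$ be the maximum and $u=\min\{U,1\}$.

2. **Classify the round.** If $U\le1/T$, show any candidate and end the round. Otherwise call the round *calibrated* if $w(x^+)\le U/4$, and *uncalibrated* if not.

3. **Audit.** In an uncalibrated round, do the following with probability $\rho$. Show $x^+$, observe the click bit $Y$, and audit. If the position was examined, apply Update to $(\psi,V)$ with
$$z=x^+/\sqrt U,\qquad r=(Y-\langle\psi,x^+\rangle)/\sqrt U.$$
An audited round ends here.

4. **Predict ratios.** Project $\phi$ in the $W$-norm onto $\{\theta:\langle\theta,x\rangle\ge0\ \forall x\in X\}$. Let $a$ maximize $\langle\phi,x\rangle$ over $X$. For each $b\in X$, reading $0/0$ as $1/2$, put
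$$q_b=\frac{\langle\phi,a\rangle}{\langle\phi,a+b\rangle},\qquad\delta_b=q_b-\tfrac12,\qquad h_b=(1-q_b)a-q_bb.$$

5. **Choose a design.** Put $p_b=\eta/(\eta+\delta_b)$ in a calibrated round and $p_b=\nu$ otherwise. Find a distribution $\pi$ on $X$ such that
$$p_x\langle h_x,\theta\rangle^2\le2d\;\mathbb E_{b\sim\pi}\big[p_b\langle h_b,\theta\rangle^2\big]\quad\text{for all }x\in X,\ \theta\in\mathbb R^d.\tag{2}$$

6. **Duel.** Draw $b\sim\pi$. With probability $1-p_b$, show $a$ and end the round. Otherwise show $a$ or $b$ by a fair coin. If there is a click, apply Update to $(\phi,W)$ with
$$z=h_b/(2u),\qquad r=\mathbf 1\{\text{the coin chose }a\}-q_b.$$

The *audit-free variant* skips steps 1–3, sets $u=1$, and treats every round as uncalibrated.

Note that $\delta_b\in[0,1/2]$, $\|h_b\|\le1$ and $\langle h_b,\phi\rangle=0$. Condition (2) asks for a 2-approximate G-optimal design for the vectors $\sqrt{p_b}\,h_b$. Such a design exists and can be computed in polynomial time [18, 19]. Step 4 is a convex quadratic program, so the algorithm is efficient.

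We analyze it in exact arithmetic. The stored vectors and matrices are polynomially bounded, so rounding to polynomially many bits perturbs the potentials below by exponentially small amounts.

### 3.3 Accuracy of the Two Estimators

For either estimator, let $\Phi=\|\theta^*-\theta\|_A^2$, which is initially at most $1$. For one update, put $y=\langle z,\theta^*-\theta\rangle$ and $\ell=\|z\|^2_{A'^{-1}}\in[0,1)$. Expanding the square gives
$$\Phi'-\Phi=y^2-2ry+r^2\ell.\tag{3}$$
Every update has $\|z\|\le T$, so $\ln\det A\le\Gamma$ throughout. Since $\ell=1-\det A/\det A'\le\ln(\det A'/\det A)$, the values $\ell$ sum to at most $\Gamma$.

Call a round *valid* if $\|\theta^*-\psi\|_V^2\le\beta$ holds at its start and at the start of all earlier rounds. In the audit-free variant, all rounds count as valid. Write $\alpha^*=\max_{x\in X}\alpha(x)$.

**Lemma 1.**

*(a) With probability at least $1-1/T$, all rounds are valid.*

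*(b) In a valid round, $\alpha^*\le u$. If the round is also calibrated, then $\alpha^*\ge u/2$.*

*(c) We have $\sum_{t\text{ audited}}E_tu_t\le32\beta\Gamma$ surely, and $\mathbb E\sum_{t\text{ uncalibrated}}E_tu_t\le32\beta\Gamma/\rho$.*

*Proof.* (b) Validity gives $|\alpha(x)-\langle\psi,x\rangle|\le w(x)$ for all $x$, so $\alpha^*\le\min\{U,1\}$. In a calibrated round, $\langle\psi,x^+\rangle=U-w(x^+)$. Hence $\alpha(x^+)\ge U-2w(x^+)\ge U/2$.

(a) Consider an update of $\psi$ in a valid round, and condition on everything before the click. Write $r=y+\xi$ with $\xi=(Y-\alpha(x^+))/\sqrt U$, and put $v=(1-\ell)y$. By (3),
$$\Phi'-\Phi=-(1-\ell)y^2+Z\le-v^2+Z,\qquad Z=-2\xi v+\ell\xi^2.$$
Here $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\alpha(x^+)/U\le1$. Since $w(x^+)\le U$,
$$|\xi v|\le\frac{w(x^+)}U\le1,\qquad\ell\xi^2\le\frac{w(x^+)^2}{\beta U^2}\le1.$$
Thus $|Z|\le3$, $\mathbb EZ\le\ell$ and $\mathbb EZ^2\le8v^2+2\ell$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
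$$\mathbb E\,e^{(\Phi'-\Phi)/8}\le\exp\Big(-\frac{v^2}8+\frac\ell8+\frac{8v^2+2\ell}{64}\Big)\le e^{2\ell/8}.$$
So $\exp\big((\Phi-2\sum\ell)/8\big)$, stopped at the first invalid round, is a nonnegative supermartingale. It starts at no more than $e^{1/8}$. By Ville's inequality, with probability at least $1-1/T$ it stays below $Te^{1/8}$. On that event $\Phi\le1+2\Gamma+8\ln T=\beta$ throughout.

(c) An audited round is uncalibrated, so $\|z\|_{V^{-1}}^2=w(x^+)^2/(\beta U)\ge u/(16\beta)$. If it is examined, $\ln\det V$ grows by at least $u/(32\beta)$. This gives the first claim. The second follows because the audit coin is independent of $E_t$ and $u_t$. ∎

In a round that reaches step 4, define
$$s_b=\langle h_b,\theta^*\rangle,\qquad c_b=\alpha(a)+\alpha(b),\qquad M=\mathbb E_{b\sim\pi}[p_bs_b^2].$$
The error $s_b$ vanishes when $\phi$ predicts the ratio $\alpha(a):\alpha(b)$ correctly. The next lemma controls it without any knowledge of examination.

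**Lemma 2.** *Summing over the valid rounds that reach step 4,*
$$\mathbb E\sum_tE_tM_t/u_t\le4(1+\Gamma).$$

*Proof.* The projection does not increase $\Phi=\|\theta^*-\phi\|_W^2$, because $\theta^*$ is feasible.

Condition on $E_t=1$ and on a duel with a given $b$. If $c_b=0$, then $s_b=0$ and there is no update. Otherwise a click occurs with probability $c_b/2$. Given a click, the coin chose $a$ with probability $\alpha(a)/c_b$. Since $\langle h_b,\phi\rangle=0$,
$$y=\frac{s_b}{2u},\qquad\mathbb E[r\mid\text{click}]=\frac{\alpha(a)}{c_b}-q_b=\frac{s_b}{c_b}=\frac{2u}{c_b}\,y.$$
We have $r^2\le1$, and $2u/c_b\ge1$ by Lemma 1(b). Therefore (3) gives
$$\mathbb E[\Phi'-\Phi-\ell\mid\text{click}]\le y^2-\frac{4u}{c_b}y^2\le-\frac{2u}{c_b}y^2.$$
Multiplying by the click probability gives $-uy^2=-s_b^2/(4u)$. Now average over $b$ and over the decision to duel. The quantity $\Phi-\sum\ell$ falls in conditional expectation by at least $E_tM_t/(4u_t)$. It starts at no more than $1$ and is never below $-\Gamma$. Summing up to the first invalid round proves the lemma. ∎

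### 3.4 Regret Analysis

We first convert ratio error into regret. Knowing the scale improves the price of the error from $\nu^{-2}$ to $\eta^{-1}$, which accounts for the two exponents.

**Lemma 3.** *In a valid round that reaches step 4, the displayed document $x$ satisfies*
$$\mathbb E[\alpha^*-\alpha(x)]\le\begin{cases}4\eta u+\dfrac{9dM}{\eta u}&\text{if the round is calibrated},\\[2mm]2\nu u+\dfrac{2dM}{\nu^2u}&\text{otherwise},\end{cases}$$
*where the expectation is over step 6.*

*Proof.* Let $\Delta=\alpha^*-\alpha(a)$. The left side equals
$$\Delta+\mathbb E_{b\sim\pi}\Big[p_b\,\frac{\alpha(a)-\alpha(b)}2\Big],\qquad\text{where}\quad\frac{\alpha(a)-\alpha(b)}2=s_b+\delta_bc_b.\tag{4}$$
Use the subscript $*$ for a best candidate. The identity in (4) gives $-s_*=\Delta/2+\delta_*c_*$, so by (2),
$$p_*(\Delta+2\delta_*c_*)^2\le8dM.\tag{5}$$

*Uncalibrated round.* By (5), $\Delta^2\le8dM/\nu$. Hence
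$$\Delta\le\nu u+\frac{\Delta^2}{4\nu u}\le\nu u+\frac{2dM}{\nu^2u}.$$
The second term of (4) is at most $\nu u/2$.

*Calibrated round.* Now $2c_*\ge u$, so (5) gives
$$(\Delta+\delta_*u)^2\le8dM\,\frac{\eta+\delta_*}\eta.$$
If $\Delta\ge\eta u$, the left side is at least $\Delta u(\eta+\delta_*)$. In either case, $\Delta\le\eta u+8dM/(\eta u)$.

Next, $p_b\le1$, $p_b\delta_b\le\eta$ and $c_b\le2u$. The second term of (4) is therefore at most
$$\sqrt M+2\eta u\le3\eta u+\frac M{4\eta u}.$$
Adding the two bounds finishes the proof. ∎

**Theorem 2.** *In the model of Section 3.1, for each $1\le Q\le T$, an efficient learner with budget $Q$ has*
$$R(T)=\tilde O\Big(Kd\sqrt T+Kd^2\,(KT/Q)^{2/3}\Big).$$
*An efficient learner without audits has $R(T)=\tilde O\big(K(dT)^{2/3}\big)$.*

*Proof.* Consider one position. By Lemma 1, invalid rounds cost at most $1$ in expectation. Valid rounds with $U\le1/T$ cost at most $1$ in total, and valid audited rounds cost at most $32\beta\Gamma$.

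For the other rounds, multiply Lemma 3 by $E_t$, which is independent of step 6. Summing with Lemmas 1(c) and 2 gives
$$R(T)\le2+32\beta\Gamma+4\eta T+\frac{36d(1+\Gamma)}\eta+\frac{64\nu\beta\Gamma}\rho+\frac{8d(1+\Gamma)}{\nu^2}.$$
Take $\eta=d/\sqrt T$, $\rho=Q/(KT)$ and $\nu=\rho^{1/3}$. The bound becomes $\tilde O(d\sqrt T+d^2\rho^{-2/3})$. The $K$ copies request at most $K\rho T=Q$ audits in expectation.

For the audit-free variant, Lemmas 2 and 3 give $2\nu T+8d(1+\Gamma)/\nu^2$ per position. If $T\ge d^2$, take $\nu=(d^2/T)^{1/3}$. Otherwise the trivial bound $T\le(dT)^{2/3}$ applies. ∎

*Remark 1.* Estimation alone is not the obstacle. Run the audit-free variant with $\nu=1$. Inequality (5), Lemma 2 and Cauchy–Schwarz give $\mathbb E\sum_tE_t\Delta_t\le\sqrt{32d(1+\Gamma)T}$. So if exploration were free, an efficient learner could recommend documents that lose only $\tilde O(d\sqrt T)$ clicks.

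## 4 Hardness of Unobserved Examination

Call an instance *simple* if $K=1$, $L=2$, the sessions are i.i.d., and the examination probability is a fixed function $e$ of the query. All our lower bounds use simple instances. In this section, $k$ is the arity of the predicate in Assumption 1.

### 4.1 Queries from a Local Generator

Fix a predicate $P$ from Assumption 1. It is nonconstant, since otherwise the two cases are easy to distinguish. Put $m=4k$ and $\zeta=0^{2k}1^{2k}$. A *query* is an ordered $m$-tuple $I$ of distinct elements of $[n]$.

For $y\in\{0,1\}$, let $\mathcal J_y$ be the set of ordered $k$-tuples $J$ of distinct positions in $[m]$ with $P(\zeta_J)\ne y$. Both sets are nonempty. We *embed* a sample $(S,y)$ as a query as follows. Draw $J$ uniformly from $\mathcal J_y$, set $I_J=S$, and fill the other positions with uniformly random distinct unused indices.

**Lemma 4.** *In the random case, the embedded query is uniform. In the planted case, given $\omega$, it has density $f(\omega_I)$ relative to the uniform distribution, where $f:\{0,1\}^m\to\{0\}\cup[m^{-k},2]$. The zero set $\mathcal Z$ of $f$ is either $\{\zeta\}$ or $\{\zeta,\bar\zeta\}$, where $\bar\zeta$ is the complement of $\zeta$.*

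*Proof.* In the random case $J$ is independent of $S$, and $I$ is uniform given $J$. In the planted case, summing over $J$ gives the density
$$f(v)=\sum_{y\in\{0,1\}}\frac{|\{J\in\mathcal J_y:P(v_J)=y\}|}{|\mathcal J_y|}.$$
This has the stated range. Moreover, $f(v)=0$ exactly when $P(v_J)=P(\zeta_J)$ for every $J$. In particular $\zeta\in\mathcal Z$.

Suppose $f(v)=0$. For each bit $i$, at least $k$ of the $2k$ positions with $\zeta_j=i$ share one value of $v_j$. Call this value $\sigma(i)$, and call position $j$ *typical* if $v_j=\sigma(\zeta_j)$.

Choosing $J$ among the typical positions shows that $P(\sigma(x))=P(x)$ for every $x\in\{0,1\}^k$, with $\sigma$ applied coordinatewise. Since $P$ is nonconstant, $\sigma$ is the identity or negation.

Suppose some position $j$ is not typical, so that $v_j=\sigma(1-\zeta_j)$. Choose $x,x'$ that differ in a single coordinate $i$ and have $P(x)\ne P(x')$. Name them so that $x_i=\zeta_j$. Choose $J$ with $J_i=j$, all other entries typical, and $\zeta_J=x$. Then $v_J=\sigma(x')$, so
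$$P(v_J)=P(x')\ne P(x)=P(\zeta_J).$$
This contradicts $f(v)=0$. Hence $v=\sigma(\zeta)\in\{\zeta,\bar\zeta\}$. ∎

Call a query *quiet* if $\omega_I\in\mathcal Z$. The point of Lemma 4 is that the quiet queries are exactly the zeros of a nonnegative linear function of only $O(n^2)$ features. To see this, define
$$g(v)=\prod_{z\in\mathcal Z}\frac{\mathrm{dist}(v,z)}m,$$
where dist is Hamming distance. Then $g=0$ on $\mathcal Z$, and $m^{-2}\le g\le1$ elsewhere. Also
$$g(\omega_I)=m^{-2}\sum_{j,j'\in[m]}G(j,j',I_j,I_{j'}),$$
where
$$G(j,j',i,i')=\begin{cases}\mathbf 1\{\omega_i\ne\zeta_j\}&\text{if }|\mathcal Z|=1,\\ \mathbf 1\{\omega_i\ne\zeta_j\}\,\mathbf 1\{\omega_{i'}=\zeta_{j'}\}&\text{if }|\mathcal Z|=2.\end{cases}$$

Let $\varphi(I)\in\mathbb R^{m^2n^2}$ be the unit vector with entry $1/m$ at each coordinate $(j,j',I_j,I_{j'})$. In dimension $d=m^2n^2+1$, the two candidates of query $I$ are
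$$a_I=(\varphi(I),0),\qquad b_I=\big(\varphi(I)/2,\ 1/2\big).$$
They do not depend on $\omega$. For $\varepsilon\in(0,1]$, the parameter $\theta^*=\big(G/(2mn),\ \varepsilon/(2n)\big)$ has norm at most $1$ and gives
$$\alpha(a_I)=\frac{2g}{4n},\qquad\alpha(b_I)=\frac{g+\varepsilon}{4n}.\tag{6}$$

From now on, $f$ and $g$ are evaluated at $\omega_I$. We use the constants
$$\kappa=\frac1{2m^2},\qquad p_0=\frac{\kappa m^{-k}}3,\qquad p_1=2^{-m-2}.$$
On queries that are not quiet, $\kappa f\le g$ and $\kappa f/(1+f)\ge p_0$.

**The simulator.** Fix $\bar e\in(0,1]$ and $0<\varepsilon\le\kappa/2$, and put $\mu=\bar e/(4n)$. In round $t$, toss a hidden fair coin.

- On heads, present the embedding of $(S_t,y_t)$. A displayed $a_I$ is clicked with probability $2\kappa\mu$, and a displayed $b_I$ with probability $\kappa\mu$.
- On tails, present a uniform query. A displayed $a_I$ is never clicked, and a displayed $b_I$ is clicked with probability $\varepsilon\mu$.

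In the random case the query is independent of the coin, so the click probabilities are $\kappa\mu$ and $(\kappa+\varepsilon)\mu/2$. These are exactly the click probabilities of a simple instance $\mathcal E_0$. It has uniform queries and $e\equiv\bar e$, and its parameter is obtained by replacing $G$ with the constant $\kappa/2$ and $\varepsilon$ with $\varepsilon/2$. In $\mathcal E_0$, each display of $b_I$ costs at least $\kappa\mu/4$.

In the planted case, the queries have density $(1+f)/2$. By Bayes' rule, the click probabilities given the query are
$$P_a=\mu\,\frac{2\kappa f}{1+f},\qquad P_b=\mu\,\frac{\kappa f+\varepsilon}{1+f}.\tag{7}$$
With probability $1-o(1)$ as $n\to\infty$, a fraction $1/2+o(1)$ of the bits of $\omega$ are ones. Fix such an $\omega$. A query is then quiet with probability at least $(1-o(1))2^{-m-1}$. For $T\ge n$, Chebyshev's inequality shows that at least $p_1T$ rounds are quiet, with probability $1-o(1)$.

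### 4.2 Regret Lower Bound

**Theorem 3.** *Suppose Assumption 1 holds. Let $\lambda\in[0,1)$ and $\gamma<2(1-\lambda)/3$, and let $C,c>0$ be constants. No efficient learner with budget $T^\lambda$ has $R(T)\le Cd^cT^\gamma$ on all simple instances.*

*Proof.* Suppose $\mathcal A$ is such a learner. Choose an integer $s$ with
$$s(1-\lambda)\ge3,\qquad s\Big(\frac{2(1-\lambda)}3-\gamma\Big)\ge3c+4.$$
Take $k$ and $P$ from Assumption 1 for this $s$, and let $n\to\infty$. Set
$$T=n^s,\qquad\bar e=\frac1{nT^\lambda},\qquad H=\mu T=\frac{T^{1-\lambda}}{4n^2},\qquad\varepsilon=H^{-1/3},\qquad\Lambda=\frac{\varepsilon T}n.$$
Then $H\ge n/4$, so $\varepsilon\to0$. For large $n$ we have $d\le n^3$, and the regret of $\mathcal A$ on any simple instance of this size satisfies
$$R(T)\le Cn^{-4}\,T^{2(1-\lambda)/3}\le H^{2/3}/n^2.\tag{8}$$

Let $\mathcal A'$ run $\mathcal A$ within its time bound, answering each audit itself by reporting "examined" exactly when the session had a click. Our distinguisher runs $\mathcal A'$ against the simulator and counts the number $N$ of rounds in which $b_I$ is displayed. It answers "planted" if $N>\Lambda$. This takes time polynomial in $n$, with the biased coins sampled to exponentially small error.

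*Step 1: the audits are uninformative.* Consider a simple instance with $e\le\bar e$. Before a session is audited, its examination bit affects the learner's view only through its click. If it had no click, the conditional probability that it was examined is $e(1-\alpha)/(1-e\alpha)\le\bar e$. The expected number of sessions whose audit differs from the answer of $\mathcal A'$ is thus at most $\bar eT^\lambda=1/n$. So $\mathcal A$ and $\mathcal A'$ can be coupled on this instance to agree with probability at least $1-1/n$.

*Step 2: the random case.* By Markov's inequality and (8), running $\mathcal A$ on $\mathcal E_0$ gives
$$\Pr(N>\Lambda)\le\frac{4R(T)}{\kappa\mu\Lambda}\le\frac4{\kappa n},$$
since $\mu\Lambda=H^{2/3}/n$. By Step 1, the distinguisher answers "planted" with probability $o(1)$.

*Step 3: an instance close to the planted case.* Define a simple instance $\mathcal E_\omega$ with query density $(1+f)/2$, attractiveness (6), and
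$$e(I)=\begin{cases}\bar e&\text{if }I\text{ is quiet},\\[1mm]\bar e\,\dfrac{\kappa f}{(1+f)g}&\text{otherwise}.\end{cases}$$
Then $e\le\bar e$. Displaying $a_I$ on a quiet query costs $\mu\varepsilon$.

The regret is the expectation of the nonnegative variable $\sum_te(I_t)(\alpha_t^*-\alpha(x_t))$. If at least $p_1T$ rounds are quiet and $N\le\Lambda$, this variable is at least
$$\mu\varepsilon(p_1T-\Lambda)=(p_1-o(1))H^{2/3}.$$
By (8), Markov's inequality and Step 1, running $\mathcal A'$ on $\mathcal E_\omega$ gives $N>\Lambda$ with probability $1-o(1)$.

*Step 4: comparison with the simulator.* The query distribution of $\mathcal E_\omega$ is that of the simulator. Its click probability for $a_I$ equals $P_a$ on every query. Its click probability for $b_I$ equals $P_b=\mu\varepsilon$ on quiet queries. On the other queries it is
$$P_b'=\mu\,\frac{\kappa f+\varepsilon\,\kappa f/g}{1+f}.$$
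There, $|P_b-P_b'|\le\mu\varepsilon$, and both numbers lie in $[\mu p_0,1/2]$. Hence
$$\mathrm{KL}\big(\mathrm{Ber}(P_b)\,\|\,\mathrm{Ber}(P_b')\big)\le\frac{(P_b-P_b')^2}{P_b'(1-P_b')}\le\frac{2\mu\varepsilon^2}{p_0}.$$

Stop $\mathcal A'$ as soon as its count of displays of $b_I$ exceeds $\Lambda$, before it sees that round's click. The stopped transcript determines whether $N>\Lambda$, and it contains at most $\Lambda$ responses to $b_I$. By the chain rule, the divergence between its laws under the simulator and under $\mathcal E_\omega$ is at most
$$\frac{2\mu\varepsilon^2\Lambda}{p_0}=\frac{2H\varepsilon^3}{np_0}=\frac2{np_0}.$$
By Pinsker's inequality and Step 3, the distinguisher answers "planted" with probability $1-o(1)$ in the planted case. Together with Step 2, its advantage tends to $1$, which contradicts Assumption 1. ∎

A learner without audits has budget $T^0$, so the case $\lambda=0$ covers it. This completes the proof of Theorem 1.

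*Remark 2.* The small value of $\bar e$ serves only to defeat audits. Against a learner without audits, the proof works with $\bar e=1$ and $H=T/(4n)$, and Step 1 is not needed. Every examination probability is then at least $p_0$, which does not depend on $n$. So the exponent $2/3$ persists even if the regret and running time may depend polynomially on the inverse of the smallest examination probability.

### 4.3 Trust Bias

Users may click an examined result simply because it was offered. In the *trust-bias model*, an examined document is clicked with probability $\alpha(x)+\tau\le1$. The hidden offset $\tau\ge0$ is chosen in the same way as the examination bit, and in a simple instance it is a fixed function of the query. The offset is the same for all candidates, so the definition of regret and the bound (1) are unchanged.

**Theorem 4.** *Suppose Assumption 1 holds, and let $\gamma<1$ and $C,c>0$. In the trust-bias model, no efficient learner without audits has $R(T)\le Cd^cT^\gamma$ on all simple instances.*

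*Proof.* Suppose such a learner exists. Choose an integer $s>1$ with $s(1-\gamma)\ge3c+2$, and put $T=n^s$. Run the simulator with $\bar e=1$ and the constant $\varepsilon=\kappa m^{-k}/2$. Then $\mu=1/(4n)$, and the learner's regret is $o(\mu T)$.

The planted case is now exactly a simple instance with attractiveness (6). On quiet queries, take $e=1$ and $\tau=0$. On the other queries we have $2\varepsilon\le\kappa f\le g\le1$, and we take
$$e=\frac{\kappa f-\varepsilon}{(1+f)(g-\varepsilon)}\in(0,1],\qquad\tau=\frac{2\mu\varepsilon\,(g-\kappa f)}{\kappa f-\varepsilon}\in[0,2\mu].$$
Substitution gives $e(\alpha(a_I)+\tau)=P_a$ and $e(\alpha(a_I)-\alpha(b_I))=P_a-P_b$, so both click probabilities match (7). Also $\alpha+\tau\le4\mu\le1$.

Answer "planted" if $N>p_1T/2$. In the random case each display of $b_I$ costs at least $\kappa\mu/4$, so this answer has probability $o(1)$. In the planted case, at least $p_1T$ rounds are quiet with probability $1-o(1)$. Having $N\le p_1T/2$ then costs at least $\mu\varepsilon p_1T/2$, so the answer is "planted" with probability $1-o(1)$. This contradicts Assumption 1. ∎

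## 5 Conclusion

For linear attractiveness and query-dependent examination, not seeing the examined documents leaves the statistically optimal regret exponent at $1/2$. Under Assumption 1, it raises the polynomial-time exponent to exactly $2/3$, and to $1$ if there is also hidden trust bias. Better efficient inference from clicks cannot remove this worst-case loss. Without trust bias, about $T^{1/4}$ audited sessions remove it, and polynomially fewer do not.

These results concern the exponent of $T$. We have not optimized the dependence on $d$ and $K$, and the hard instances have horizons that are large polynomials in $d$. Two questions remain open: the trade-off between audits and regret under trust bias, and which natural restrictions on query-dependent examination allow efficient $\sqrt T$ regret without audits. The evidence for Assumption 1, and concrete candidate predicates, are discussed in [2, 4, 8].
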